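\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{The off-axis circle criterion for discrete-time plants of given order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The off-axis circle criterion is known to be false in discrete time. It is shown to become true when the tilt of the line is related to the order of the plant. Suppose the Nyquist plot of a stable plant of order $n$ lies strictly to the right of a line through $-1/k$ at angle $\theta$ to the vertical. If $2(n-1)|\tan\theta|\leq1$, a suitable Zames-Falb multiplier is constructed for all nonlinearities with slope in $[0,k]$, odd or not. A new phase limitation shows that the bound is exact for every $n\geq2$: at any larger angle some plant of order $n$ has no such multiplier. The bound is consequently exact for uniform stability with gradient nonlinearities of arbitrary dimension; its exactness for a scalar nonlinearity is not settled. Finally, in both continuous and discrete time, a multiplier is shown to exist for a stable plant $G$ of order $n\geq2$ whenever the phase of $1+kG$ has modulus less than $90^\circ+\tan^{-1}(1/(4n-4))$. In discrete time this excess angle is the best possible for multipliers to within a factor of two.
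\end{abstract}

\section{Introduction}

Consider a stable LTI plant $G$ in negative feedback with a memoryless nonlinearity whose slope lies in $[0,k]$. The circle criterion guarantees stability if the Nyquist plot of $G$ lies to the right of the vertical line through $-1/k$. In continuous time, Cho and Narendra \cite{Cho} showed that the line may be tilted by any angle $\theta$ with $|\theta|<90^\circ$. Their proof uses RL/RC multipliers, a subclass of the Zames-Falb multipliers \cite{ZF}, with phase close to $\theta$ over a wide band.

The discrete-time Zames-Falb multipliers \cite{OShea,Willems} are less flexible. Narendra and Cho \cite{Narendra} obtained only a reduced criterion, whose permitted tilt tends to zero as the frequencies at which the circle criterion fails approach $\pi$. Wang, Carrasco and Heath \cite{Wang}, developing an idea of Megretski \cite{Megretski}, derived phase limitations over a frequency interval. These exclude the multipliers that the criterion would need when $\theta>\tan^{-1}(2/\pi)\approx32.48^\circ$, and they note that other intervals give smaller angles. They also observe that the second-order counterexamples to the Kalman conjecture \cite{Heath15} refute the criterion itself. They conclude that a discrete-time counterpart must use information about frequency intervals.

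Later work has sharpened the limitations. Zhang, Carrasco and Heath \cite{Zhang} used duality \cite{Jonsson} to obtain tight bounds at single frequencies; the smallest of these in $(0,\pi)$ is $30^\circ$, at $\omega=2\pi/3$. Seiler and Carrasco \cite{Seiler} constructed corresponding periodic solutions, and continuous-time limitations at pairs of frequencies are given in \cite{Harmonics}. Kharitenko and Scherer \cite{KS} proved that the multiplier test is necessary for uniform stability once nonlinearities of every dimension are admitted. Kharitenko \cite{Kharitenko} has shown that it is not necessary for scalar nonlinearities.

These limitations concern the multiplier alone. But a plant of low order can demand only so much of a multiplier, and its order is known before its Nyquist plot is drawn. This suggests a question which, to the best of our knowledge, has not been asked: \emph{how far may the line be tilted if we know the order of the plant, but nothing about frequencies?}

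The main contribution of this paper is the exact answer for Zames-Falb multipliers. Every stable plant of order $n$ that passes the graphical test at angle $\theta$ has a suitable multiplier if and only if
\begin{equation}\label{eq:main}
2(n-1)|\tan\theta|\leq1 .
\end{equation}
In other words, the line must have slope at least $2(n-1)$ in modulus. Some values are listed in Table~\ref{tab}. Sufficiency (Theorem~\ref{thm:main}) is proved by construction, and gives a stability criterion that can be read from an unlabelled Nyquist plot. Necessity (Theorem~\ref{thm:sharp}) follows from a phase limitation in which demands made at different frequencies add up.

\begin{table}[t]
\centering
\caption{Largest tilt at which a multiplier is guaranteed.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Order & 1 & 2 & 3 & 4 & 10\\ \hline
$|\theta|$ & any & $26.57^\circ$ & $14.04^\circ$ & $9.46^\circ$ & $3.18^\circ$\\ \hline
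\end{tabular}
\end{table}

A further contribution concerns the Kalman conjecture. The circle criterion allows $1+kG$ a phase of up to $\pm90^\circ$, while the conjecture would allow $\pm180^\circ$. The latter is valid in continuous time up to third order \cite{Barabanov}, but not in general. We show that, for every order and in both time domains, the phase may exceed $\pm90^\circ$ by an angle of order $1/n$ (Theorem~\ref{thm:sector}).

\section{Notation and preliminary results}

\subsection{Lur'e problem and Zames-Falb multipliers}

The Lur'e system is $v=f+Gw$, $w=-\phi v+g$. The plant $G$ is SISO, real rational, proper and stable, and its order is its McMillan degree. The nonlinearity $\phi$ is memoryless and time-invariant with $\phi(0)=0$; we write $\phi\in S[0,k]$ if its difference quotients lie in $[0,k]$. The loop is assumed well-posed. Time is discrete except where stated in Section~\ref{sec:kalman}. We write
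\begin{equation}
P=1+kG .
\end{equation}

\begin{defn}
The class $\mathcal M^d_{odd}$ consists of the multipliers $M(z)=1-\sum_{l\in\mathbb Z}h_lz^{-l}$ with real $h$, $h_0=0$ and $\|h\|_1<1$. The class $\mathcal M^d$ consists of those with $h\geq0$. The continuous-time classes $\mathcal M^c_{odd}$ and $\mathcal M^c$ are defined likewise, with $h\in\mathcal L_1(\mathbb R)$. A multiplier is \emph{suitable} if $\re\{MP\}$ has a positive lower bound over all frequencies.
\end{defn}

\begin{thm}[\cite{ZF,Willems}]\label{thm:zf}
If there is a suitable $M\in\mathcal M^d$ (or $\mathcal M^c$), the Lur'e system is $\ell_2$-stable (or $\mathcal L_2$-stable) for every $\phi\in S[0,k]$. If there is a suitable $M\in\mathcal M^d_{odd}$ (or $\mathcal M^c_{odd}$), the same holds for every odd $\phi\in S[0,k]$.
\end{thm}

Let $\Delta_d(0,k)$ be the class of slope-restricted gradient nonlinearities on $\mathbb R^d$ defined in \cite{KS}. It is the $d$-dimensional counterpart of $S[0,k]$.

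\begin{thm}[{\cite[Theorems 1 and 4]{KS}}]\label{thm:ks}
Let $G$ be a strictly proper discrete-time plant. The $\ell_2$-gains of the loops formed by $G\otimes I_d$ and $\phi\in\Delta_d(0,k)$ are bounded, uniformly in $d$ and $\phi$, if and only if there is a suitable $M\in\mathcal M^d$.
\end{thm}

The value $\|h\|_1=1$ is allowed in \cite{KS}. This makes no difference, since suitability survives a small rescaling of $h$.

\subsection{Off-axis condition}

\begin{defn}
Let $|\theta|<\pi/2$ and $\rho=\tan\theta$. The plant satisfies the \emph{off-axis condition with tilt $\rho$} if
\begin{equation}\label{eq:oac}
\re P(e^{j\omega})-\rho\im P(e^{j\omega})>0\quad\mbox{for all }\omega\in[0,\pi].
\end{equation}
\end{defn}

Thus the Nyquist plot of $G$ over $[0,\pi]$ lies strictly to the right of the line through $-1/k$ at angle $\theta$ to the vertical. Note that \eqref{eq:oac} makes $P$ real and positive at $z=\pm1$.

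\subsection{Further mathematical notation}

We use the variables $s=(z-1)/(z+1)$ and $x=\tan(\omega/2)$, so that $s=jx$ when $z=e^{j\omega}$. For $a>0$ and $\eps>0$ put
\begin{equation}
\beta_a(x)=\frac{2ax}{x^2+a^2},\qquad L_\eps(x)=\frac{x^2}{x^2+\eps^2},\qquad L_0=1 .
\end{equation}
With $\alpha=(1-a)/(1+a)$ we have
\begin{equation}\label{eq:beta}
\beta_a(x)=\frac{(1-\alpha^2)\sin\omega}{1-2\alpha\cos\omega+\alpha^2}
=(1-\alpha^2)\sum_{l\geq1}\alpha^{l-1}\sin l\omega .
\end{equation}
For a finite list $t$ of positive numbers put
\begin{equation}\label{eq:qt}
b_t(x)=\prod_{i}\frac{t_i-x}{t_i+x},\qquad q_t(x)=\frac{1-b_t(x)^2}{1+b_t(x)^2}.
\end{equation}
On $x\geq0$ we have $0\leq q_t\leq1$, and appending a number to $t$ does not decrease $q_t$. These functions are of the type used by Newman \cite{Newman} to approximate $|x|$.

\section{Discrete-time off-axis circle criterion}

\subsection{Stability criterion}

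\begin{thm}[Off-axis circle criterion for order $n$]\label{thm:main}
Let $G$ be stable of order at most $n\geq1$, and let it satisfy the off-axis condition with tilt $\rho$. If $2(n-1)|\rho|\leq1$, there is a suitable $M\in\mathcal M^d$ with
\begin{equation}
\|h\|_1\leq2(n-1)|\rho| .
\end{equation}
Hence the Lur'e system is $\ell_2$-stable for every $\phi\in S[0,k]$.
\end{thm}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\subsection{Construction of the multiplier}

The construction rests on three lemmas, with $m=n-1$. The first shows that the multiplier need not have constant phase. It is enough for the phase to lie between $\tan^{-1}(\rho q_t)$ and $\theta$, and these bounds meet at no more than $m$ frequencies.

\begin{lem}\label{lem:window}
Let $P$ be real rational of degree at most $m+1$, with no poles on the unit circle, and let \eqref{eq:oac} hold with $\rho>0$. There are $t_1,\dots,t_m>0$ such that, for every $\omega\in(0,\pi)$,
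\begin{equation}\label{eq:window}
\re P-p\im P>0\quad\mbox{whenever }\rho q_t(x)\leq p\leq\rho .
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The second provides building blocks. For $K(z)=\sum_{l\neq0}g_l(1-z^{-l})$ with $g_l\geq0$, call $\sum_lg_l$ the \emph{weight} of $K$.

\begin{lem}\label{lem:block}
For each $a>0$ and $\sigma=\pm1$ there is a $K_{a,\sigma}$ of this form, with weight at most $2$, such that on the unit circle
\begin{equation}
\im K_{a,\sigma}=\sigma\beta_a,\qquad \re K_{a,\sigma}=2L_{\min(a,1/a)} .
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

Each block supplies phase, but it also adds a real part $L_\eps$, which must be given the right phase in its turn. The third lemma shows that this costs no more than it does for a constant real part. It is the step that yields the exact constant.

\begin{lem}\label{lem:key}
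Let $m\geq1$, $t_1,\dots,t_m>0$ and $\eps\geq0$. There is a function $\tilde q_\eps$ with $q_t\leq\tilde q_\eps\leq1$ on $x\geq0$, and a finite expansion
\begin{equation}\label{eq:key}
L_\eps\tilde q_\eps=\sum_ic_i\beta_{a_i},\qquad a_i>0,\qquad\sum_i|c_i|\leq m .
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The multiplier is then the sum of a series of corrections whose size decreases geometrically, with ratio $2m\rho$.

\section{Phase limitation and the critical tilt}

\subsection{Phase limitation}

As in \cite{Megretski,Wang}, we integrate a phase inequality over frequency. The difference is that the weighting function is unbounded at $\omega=\pi$ and is matched to the required phase.

\begin{thm}[Additive phase limitation]\label{thm:limit}
Let $M(z)=1-\sum_lh_lz^{-l}$ with $h_0=0$, $h\geq0$ and $\|h\|_1\leq1$. Let $q=\sum_i\mu_i\beta_{a_i}$ be a finite sum with $\mu_i>0$ and $a_i\geq1$. Suppose
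\begin{equation}\label{eq:lead}
\im M(e^{j\omega})\geq q(x)\re M(e^{j\omega})\quad\mbox{for all }\omega\in(0,\pi).
\end{equation}
Then
\begin{equation}\label{eq:limit}
\sum_i\mu_i\frac{2a_i}{1+a_i}\leq1 .
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The term $\mu_i\beta_{a_i}$ has a peak of height $\mu_i$ at $x=a_i$. When the $a_i$ are large and widely spaced the peaks barely overlap, yet their heights must sum to no more than about $1/2$. A plant needs only one state for each peak.

\subsection{Plants without a multiplier}

\begin{thm}[Exactness of the bound]\label{thm:sharp}
Let $n\geq2$, $k>0$ and $2(n-1)|\rho|>1$. There is a stable, strictly proper plant of order $n$ that satisfies the off-axis condition with tilt $\rho$ and has no suitable $M\in\mathcal M^d$.
\end{thm}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

For $\rho>0$ the plants are $G=(P_\eta-1)/k$, where
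\begin{equation}\label{eq:plant}
P_\eta=c\,\frac{1+\eta s}{s+\eta}\prod_{i=1}^{n-1}\frac{s+\lambda A^i}{s+A^i/\lambda},\qquad s=\frac{z-1}{z+1}.
\end{equation}
Here $\lambda>1$ satisfies $\lambda-1/\lambda=2\mu$ with $1/(2n-2)<\mu<\rho$, $A$ is large, $\eta>0$ is small, and $c>0$ makes $P_\eta=1$ at $z=\infty$. Their phase lies in $(-\pi/2-\theta,0]$ for $\omega\in[0,\pi]$.

Theorems~\ref{thm:ks}, \ref{thm:main} and~\ref{thm:sharp} immediately give the following.

\begin{cor}\label{cor}
Fix $n\geq1$, $k>0$ and $\rho$. The following are equivalent:
\begin{enumerate}
\item[(i)] $2(n-1)|\rho|\leq1$;
\item[(ii)] every stable plant of order at most $n$ satisfying \eqref{eq:oac} has a suitable $M\in\mathcal M^d$;
\item[(iii)] for every such plant that is strictly proper, the loops formed by $G\otimes I_d$ and $\phi\in\Delta_d(0,k)$ have $\ell_2$-gain bounded uniformly in $d$ and $\phi$.
\end{enumerate}
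\end{cor}

\subsection{Numerical example}

Take $n=2$, $\mu=0.55$ and $A=11$ in \eqref{eq:plant}. The left-hand side of \eqref{eq:limit} is $0.55\times22/12>1$, so the proof of Theorem~\ref{thm:sharp} shows that there is no suitable multiplier in $\mathcal M^d$ for small $\eta$. The phase of $P_\eta$ stays above $-90^\circ-\tan^{-1}0.55\approx-118.81^\circ$. Hence none of the single-frequency limitations of \cite{Zhang} is active, as they need a phase of at least $120^\circ$ in modulus.

By contrast, if $0<\mu\leq0.5$ then Theorem~\ref{thm:main} applies with $\rho=\mu$, for all $A>0$ and $0<\eta<1$. For large $A$ and small $\eta$, the circle criterion fails near $\omega=2\tan^{-1}A$, by an angle close to $\tan^{-1}\mu$. The reduced criterion of \cite{Narendra}, as stated in \cite{Wang}, requires $\theta\leq(\pi-\omega_0)/2$, where $\re P\geq0$ for $\omega\geq\omega_0$. Here that means $\theta<\tan^{-1}(1/A)$, so it does not apply. It can, however, allow larger tilts than \eqref{eq:main} when $\omega_0$ is small.

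\section{Phase bounds and the Kalman conjecture}\label{sec:kalman}

The off-axis condition lets the phase of $P$ exceed $90^\circ$ on one side only. We now allow an excess on both sides, with any number of changes between lead and lag. In continuous time we put $x=\omega$ and count $\omega=\infty$ as a frequency.

\begin{thm}[Two-sided phase criterion]\label{thm:sector}
Let $G$ be a stable continuous-time or discrete-time plant of order at most $n\geq1$, and let $\rho\geq0$. Suppose that at all frequencies
\begin{equation}\label{eq:sector}
\re P+\rho|\im P|>0 ;
\end{equation}
that is, $P\neq0$ and $|\angle P|<\pi/2+\tan^{-1}\rho$. Then there is a suitable multiplier, in the corresponding time domain,
\begin{enumerate}
\item[(i)] in $\mathcal M^c$ or $\mathcal M^d$ if $4(n-1)\rho\leq1$,
\item[(ii)] in $\mathcal M^c_{odd}$ or $\mathcal M^d_{odd}$ if $2(n-1)\rho\leq1$.
\end{enumerate}
\end{thm}
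\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{rem}
The plants of Theorem~\ref{thm:sharp} satisfy \eqref{eq:sector}. So for $n\geq2$ the supremum of the $\rho$ for which \eqref{eq:sector} guarantees a multiplier in $\mathcal M^d$ lies between $1/(4n-4)$ and $1/(2n-2)$. We claim no such upper bound for the other three classes.
\end{rem}

Two auxiliary results are needed. The first is an S-lemma for polynomials in one variable (see \cite{Jukic} for related results), proved by a classical moment argument \cite{Karlin}. The second adapts the bound of Boyd and Doyle \cite{Boyd} on the $\ell_1$-norm of an impulse response.

\begin{lem}\label{lem:S}
Let $V$ be a real polynomial of degree $2n\geq2$ with positive leading coefficient. Suppose $\max\{V(x),V(-x)\}>0$ for all real $x$. There is a polynomial $B$ of degree $2n-2$, positive on $\mathbb R$, with $B(x)V(x)+B(-x)V(-x)>0$ on $\mathbb R$.
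\end{lem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{lem}\label{lem:l1}
Let $B$ be a polynomial of degree $2m$, positive on $\mathbb R$, and let
\begin{equation}\label{eq:qB}
q(x)=\frac{B(x)-B(-x)}{B(x)+B(-x)} .
\end{equation}
In either time domain, the noncausal system with frequency response $jq$ has a real odd impulse response $u$ with $\|u\|_1\leq2m$.
\end{lem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\section{Conclusions}

The off-axis circle criterion holds in discrete time for plants of order $n$ provided the line has slope at least $2(n-1)$ in modulus. This is the exact range in which a multiplier in $\mathcal M^d$ is guaranteed, and the exact range for uniform stability with gradient nonlinearities of all dimensions. A similar margin, of order $1/n$, is available on both sides of the phase in both time domains.

Two questions remain. In view of \cite{Kharitenko}, Theorem~\ref{thm:sharp} does not show instability with a scalar nonlinearity, and the critical tilt for $S[0,k]$ may be larger than \eqref{eq:main}. We also do not know whether the constant $4$ in Theorem~\ref{thm:sector} can be replaced by $2$.

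\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:window}}

Write $P=N(s)/D(s)$ with real polynomials of degree at most $m+1$ and $D(jx)\neq0$ for real $x$. Then
\begin{equation}\label{eq:V}
V(x)=|D(jx)|^2(\re P-\rho\im P)
\end{equation}
is a real polynomial of degree at most $2m+2$, and $V(-x)=|D(jx)|^2(\re P+\rho\im P)$. Since $V>0$ on $[0,\infty)$, its zeros in the open right half plane form conjugate pairs. Each pair gives a factor $x^2-2\zeta_it_ix+t_i^2$ with $t_i>0$ and $0<\zeta_i<1$. Remove all these factors, or $m$ of them if there are $m+1$. This gives
\begin{equation}
V(x)=V_0(x)B(-x),\quad B(x)=\prod_i(x^2+2\zeta_it_ix+t_i^2).
\end{equation}
Either $V_0$ has no zeros in the open right half plane, and so has non-negative coefficients, or it is a positive multiple of a single such factor. In both cases $V_0(0)>0$ and $V_0(x)+V_0(-x)>0$ on $\mathbb R$. Hence, with $\tau=B(-x)/B(x)$,
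\begin{equation}
V(x)+\tau V(-x)=B(-x)\,[V_0(x)+V_0(-x)]>0 .
\end{equation}
Let $x>0$. Then $\tau\geq b_t(x)^2$ because $\zeta_i<1$. Since also $V(x)>0$, we have $V(x)+\xi V(-x)>0$ for all $\xi\in[0,b_t(x)^2]$. This is \eqref{eq:window} with $p=\rho(1-\xi)/(1+\xi)$. If $t$ has fewer than $m$ entries, append arbitrary positive numbers.

\subsection{Proof of Lemma~\ref{lem:block}}

With $\alpha$ as in \eqref{eq:beta}, choose $\sigma_l=\pm1$ so that $\sigma_l|\alpha|^{l-1}=\sigma\alpha^{l-1}$, and put
\begin{equation}
K_{a,\sigma}(z)=(1-\alpha^2)\sum_{l\geq1}|\alpha|^{l-1}(1-z^{-\sigma_ll}).
\end{equation}
The weight is $1+|\alpha|$, and the imaginary part is $\sigma\beta_a$ by \eqref{eq:beta}. The real part does not depend on the $\sigma_l$. With all $\sigma_l=1$ the sum is $(1+|\alpha|)(z-1)/(z-|\alpha|)=2s/(s+\eps)$, where $\eps=(1-|\alpha|)/(1+|\alpha|)=\min(a,1/a)$. Its real part is $2L_\eps$.

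\subsection{Proof of Lemma~\ref{lem:key}}

For a list $t=(t_1,\dots,t_N)$ define
\begin{equation}
\Phi(a)=2\sum_{i=1}^N\tan^{-1}\frac a{t_i},\quad W(a)=a\Phi'(a)=\sum_{i=1}^N\frac{2at_i}{a^2+t_i^2}.
\end{equation}
On $a>0$ the function $\Phi$ increases from $0$ to $N\pi$, $\Phi'$ is decreasing, and $a^2\Phi'(a)$ is increasing. Define $a_1<\dots<a_N$ by $\Phi(a_i)=(i-\frac12)\pi$. Each term of $W$ is the sine of the corresponding term of $\Phi$, so $W\geq|\sin\Phi|$ on $a>0$. In particular
\begin{equation}\label{eq:W1}
W(a_i)\geq1 .
\end{equation}
We have $b_t(ja)=e^{-j\Phi(a)}$ and hence $q_t(ja)=j\tan\Phi(a)$. The function $q_t$ is odd, has degree at most $2N$ and vanishes at infinity. Its poles are therefore exactly the $2N$ points $\pm ja_i$, and comparing residues gives
\begin{equation}\label{eq:pf}
q_t=\sum_{i=1}^N\frac{\beta_{a_i}}{W(a_i)} .
\end{equation}
For $\eps=0$ the lemma follows from \eqref{eq:W1} and \eqref{eq:pf}, with $N=m$ and $\tilde q_0=q_t$.

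Let $\eps>0$. If $\Phi(\eps)$ is not a multiple of $\pi$, append one number to $t$ so that it is. This is possible because $2\tan^{-1}(\eps/t_{m+1})$ takes every value in $(0,\pi)$. From now on $t$ is the resulting list, of length $N\leq m+1$, and $\tilde q_\eps=q_t$. Rescale $x$ so that $\eps=1$. Then $\Phi(1)=\ell\pi$ with $1\leq\ell\leq N-1$, and $q_t(\pm j)=0$. The poles of $L_1$ cancel, so \eqref{eq:pf} gives
\begin{equation}\label{eq:c}
L_1q_t=\sum_{i=1}^Nc_i\beta_{a_i},\qquad c_i=\frac{a_i^2}{W(a_i)(a_i^2-1)} .
\end{equation}
It suffices to show that $\sum|c_i|\leq N-1$.

\emph{Case $\ell\geq2$.} Put $\delta_i=|\Phi(a_i)-\Phi(1)|=|i-\ell-\frac12|\pi$. If $i\leq\ell$ then $a_i<1$, and $\delta_i\leq\Phi'(a_i)(1-a_i)$ because $\Phi'$ is decreasing. Hence
\begin{equation}
|c_i|\leq\frac{a_i}{(1+a_i)\delta_i}\leq\frac1{2\delta_i}.
\end{equation}
If $i>\ell$ then $a_i>1$. Write $W=W(a_i)$. Since $a^2\Phi'$ is increasing, $\delta_i\leq a_i^2\Phi'(a_i)(1-1/a_i)=W(a_i-1)$. Hence
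\begin{equation}
c_i\leq\frac1W+\frac{W}{\delta_i(2W+\delta_i)}\leq1+\frac1{\delta_i(2+\delta_i)}<1+\frac1{\delta_i^2}.
\end{equation}
Here we used \eqref{eq:W1} and the fact that the second expression is decreasing in $W$. As $\sum_{r\geq0}((r+\frac12)\pi)^{-2}=\frac12$, we obtain
\begin{equation}
\sum_i|c_i|\leq\frac1\pi+\frac{\ell-1}{3\pi}+N-\ell+\frac12 .
\end{equation}
This is less than $N-1$, because $\ell\geq2$ and $\frac12+\frac1\pi<1-\frac1{3\pi}$.

\emph{Case $\ell=1$.} Now $a_1<1<a_2$, and $c_1$ is the only negative coefficient. By \eqref{eq:pf}, the relation $q_t(j)=0$ reads $\sum c_i/a_i=0$. Thus
\begin{equation}
\sum_{i=1}^N|c_i|=\sum_{i=2}^Nc_i\Big(1+\frac{a_1}{a_i}\Big)=\sum_{i=2}^N\frac{a_i^2+a_1a_i}{W(a_i)(a_i^2-1)},
\end{equation}
and it suffices to prove
\begin{equation}\label{eq:goal}
W(a_i)\geq1+\frac{1+a_1a_i}{a_i^2-1}\quad\mbox{for }i\geq2 .
\end{equation}
Fix $i\geq2$ and define
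\begin{equation}
Y(a)=-\cot\frac{\Phi(a)-(i-2)\pi}2 .
\end{equation}
Then $Y(a_i)=1$. Since $Y'=(1+Y^2)\Phi'/2$, we have $W(a_i)=a_iY'(a_i)$.

The function $Y$ has a Foster expansion. Indeed, with $p(x)=\prod_l(t_l+x)$, it equals $\im p(ja)/\re p(ja)$ or minus the reciprocal of this. So it is odd and rational, and $O(a)$ at infinity. A pole requires $|p(ja)|=|p(-ja)|$, which forces $a$ to be real. Each pole $y$ is simple, with residue $-2/\Phi'(y)$. Therefore
\begin{equation}\label{eq:foster}
\frac{Y(a)}a=r_\infty+\sum_{y}\frac{r_y}{y^2-a^2},
\end{equation}
where the sum is over the poles $y\geq0$, all $r_y$ are positive, and $r_y=4/\Phi'(y)$ if $y>0$.

Suppose $i\geq3$ and write $a=a_i$. There is a pole $y\in[1,a)$, given by $\Phi(y)=(i-2)\pi$. By concavity $\Phi'(y)\leq\Phi'(1)\leq\Phi(1)=\pi$. Every term of \eqref{eq:foster} has a non-negative derivative, so
\begin{equation}
W(a)-1=a^2\Big(\frac Ya\Big)'\geq\frac{2r_ya^3}{(a^2-y^2)^2}\geq\frac8\pi\,\frac a{a^2-1}.
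\end{equation}
This gives \eqref{eq:goal}, since $8a/\pi>2a>1+a_1a$.

Suppose $i=2$. Then $Y(a_1)=-1$, $Y(1)=0$, and the only pole in $[0,a_2]$ is $0$. Subtracting from \eqref{eq:foster} its value at $a=1$ gives
\begin{equation}
Z(a):=\frac{Y(a)}{a-1/a}=r_0+\sum_{y>a_2}\frac{r_ya^2}{(y^2-a^2)(y^2-1)} .
\end{equation}
So $Z$ is positive and non-decreasing on $(0,a_2]$. The inequality $Z(a_1)\leq Z(a_2)$ reads $1/a_1-a_1\geq a_2-1/a_2$, whence $a_1a_2\leq1$. The inequality $Z'(a_2)\geq0$ gives
\begin{equation}
W(a_2)=\frac{a_2Y'(a_2)}{Y(a_2)}\geq\frac{a_2^2+1}{a_2^2-1}=1+\frac2{a_2^2-1}.
\end{equation}
Together these prove \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:main}}

We use only the properties of $P$ assumed in Lemma~\ref{lem:window}. Replacing $P(z)$ and $M(z)$ by $P(1/z)$ and $M(1/z)$ reverses the sign of $\rho$, so we may assume $\rho\geq0$. Put $m=n-1$. If $\rho=0$ take $M=1$. The same choice works if $m=0$, since then $q_t=0$ in Lemma~\ref{lem:window}. Otherwise, as \eqref{eq:oac} is strict on a compact interval, we may decrease $\rho$ slightly and assume $\gamma=2m\rho<1$.

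Take $t$ from Lemma~\ref{lem:window}. For each $\eps\geq0$ use the expansion \eqref{eq:key} to define
\begin{equation}
F_\eps=\rho\sum_i|c_i|K_{a_i,\sgn c_i}.
\end{equation}
By Lemmas~\ref{lem:block} and~\ref{lem:key}, $F_\eps$ has weight at most $\gamma$, and
\begin{equation}\label{eq:F}
\rho q_tL_\eps\leq\im F_\eps\leq\rho L_\eps\quad\mbox{on }(0,\pi).
\end{equation}
Moreover $\re F_\eps$ is a finite combination of functions $L_{\eps'}$, with non-negative coefficients whose sum is at most $\gamma$.

Put $M_0=1=L_0$. Given a finite expansion $\re M_r=\sum_\eps\lambda_\eps L_\eps$ with $\lambda_\eps\geq0$ and $\sum\lambda_\eps\leq\gamma^r$, put $M_{r+1}=\sum_\eps\lambda_\eps F_\eps$. Then $\re M_{r+1}$ has such an expansion with sum at most $\gamma^{r+1}$, and $M_{r+1}$ has weight at most $\gamma^{r+1}$. By \eqref{eq:F},
\begin{equation}\label{eq:step}
\rho q_t\re M_r\leq\im M_{r+1}\leq\rho\re M_r .
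\end{equation}
Hence the series
\begin{equation}
\tilde M=\sum_{r\geq0}M_r=1+\sum_{l\neq0}g_l(1-z^{-l})
\end{equation}
converges uniformly on the unit circle, with $g_l\geq0$ and $\|g\|_1\leq\gamma/(1-\gamma)$. Also $\re\tilde M\geq1$. Summing \eqref{eq:step} over $r\geq0$, and using $\im M_0=0$, shows that $p=\im\tilde M/\re\tilde M$ lies in $[\rho q_t,\rho]$. By Lemma~\ref{lem:window},
\begin{equation}
\re\{\tilde MP\}=\re\tilde M\,(\re P-p\im P)>0
\end{equation}
on $(0,\pi)$. At $\omega=0$ and $\omega=\pi$ both $\tilde M$ and $P$ are real and positive. Thus $M=\tilde M/(1+\|g\|_1)$ is a suitable member of $\mathcal M^d$, with $\|h\|_1=\|g\|_1/(1+\|g\|_1)\leq\gamma$. Stability follows from Theorem~\ref{thm:zf}.

\subsection{Proof of Theorem~\ref{thm:limit}}

Put $\alpha_i=(a_i-1)/(a_i+1)\in[0,1)$. The left-hand side of \eqref{eq:limit} is $\Sigma=\sum_i\mu_i(1+\alpha_i)$. For $l\geq1$ define
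\begin{equation}
f_l=\frac1{2\Sigma}\sum_i\mu_i(1+\alpha_i)^2\alpha_i^{l-1},\qquad d_l=1-(-1)^lf_l .
\end{equation}
Then $0\leq f_l<1$ and $d_l>0$. We use the weighting function
\begin{equation}
\nu(\omega)=\tan\frac\omega2+2\sum_{l\geq1}f_l\sin l\omega .
\end{equation}
By \eqref{eq:beta} the series is non-negative on $(0,\pi)$, so $\nu\geq\tan(\omega/2)$.

Write $\langle\,\cdot\,\rangle=\frac1\pi\int_0^\pi\cdot\;d\omega$. The identity
\[
\tan\tfrac\omega2\,[\sin l\omega+\sin(l+1)\omega]=\cos l\omega-\cos(l+1)\omega
\]
gives $\langle\tan\frac\omega2\sin l\omega\rangle=(-1)^{l+1}$ for $l\geq1$. Hence
\begin{equation}\label{eq:s}
\langle\nu\sin l\omega\rangle=(-1)^{l+1}+f_l=(-1)^{l+1}d_l .
\end{equation}
Next, the Poisson kernel expansion and \eqref{eq:beta} give
\[
\beta_{a_i}\tan\tfrac\omega2=(1-\cos\omega)\Big(1+2\sum_{l\geq1}(-\alpha_i)^l\cos l\omega\Big).
\]
This has mean $1+\alpha_i$, and its product with $\cos l\omega$ has mean $(-1)^l\alpha_i^{l-1}(1+\alpha_i)^2/2$. Hence
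\begin{equation}\label{eq:d}
\langle q\tan\tfrac\omega2\rangle=\Sigma,\qquad\langle q\tan\tfrac\omega2\,(1-\cos l\omega)\rangle=\Sigma d_l .
\end{equation}

Write $M=\kappa+\sum_lh_l(1-z^{-l})$ with $\kappa=1-\|h\|_1\geq0$. As $\re M\geq0$, \eqref{eq:lead} implies $\nu\im M\geq q\tan\frac\omega2\re M$. Integrate this term by term over $(0,\pi-\delta)$ and let $\delta\to0$. The limit may be taken inside the sum, because $\int_0^{\pi-\delta}\nu\sin l\omega\,d\omega$ is bounded uniformly in $l$ and $\delta$: both $\nu-2/(\pi-\omega)$ and the sine integral are bounded. By \eqref{eq:s} and \eqref{eq:d},
\begin{equation}
\sum_lh_ld_{|l|}\geq\Sigma\Big(\kappa+\sum_lh_ld_{|l|}\Big).
\end{equation}
The bracket is positive, so $\Sigma\leq1$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\rho=\tan\theta>0$ and $m=n-1$, and consider \eqref{eq:plant} with $a_i=A^i$ and $0<\eta<1$. Its poles and zeros lie in $\re s<0$, that is, in $|z|<1$. They do not cancel if $A>\lambda^2$ and $\eta$ is small. So $G$ is stable, strictly proper and of order $n$. The phase of $P_\eta$ is $-\chi_\eta-\psi$, where
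\begin{align}
\chi_\eta&=\tan^{-1}(x/\eta)-\tan^{-1}(\eta x)\in[0,\pi/2),\\
\psi&=\sum_{i=1}^m\tan^{-1}(\mu\beta_{a_i}(x)).
\end{align}
For each $x>0$, all but at most one of the $a_i$ differ from $x$ by a factor of at least $\sqrt A$. Hence $\psi\leq\tan^{-1}\mu+2(m-1)\mu/\sqrt A$. Since $\mu<\rho$ and $2m\mu>1$, we can fix $A$ so large that
\begin{equation}\label{eq:A}
\psi<\theta\qquad\mbox{and}\qquad\sum_{i=1}^m\mu\frac{2a_i}{1+a_i}>1 .
\end{equation}
Then $\re P_\eta-\rho\im P_\eta=|P_\eta|\cos(\chi_\eta+\psi-\theta)/\cos\theta>0$, which is \eqref{eq:oac}.

Suppose there were suitable multipliers $M_\eta\in\mathcal M^d$ along a sequence $\eta\to0$. Along a subsequence their coefficients converge termwise to some $h\geq0$ with $h_0=0$ and $\|h\|_1\leq1$. As $|M_\eta|\leq2$, the $M_\eta$ converge weakly in $\mathcal L_2(0,\pi)$ to $M=1-\sum h_lz^{-l}$. Also $e^{-j\chi_\eta}\to-j$ in norm. Passing to the limit in $\re\{M_\eta e^{-j(\chi_\eta+\psi)}\}>0$ gives $\im\{Me^{-j\psi}\}\geq0$ almost everywhere, and so everywhere by continuity. Since the tangent is superadditive on $[0,\pi/2)$,
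\begin{equation}
\im M\geq\tan\psi\,\re M\geq\sum_i\mu\beta_{a_i}\re M .
\end{equation}
With \eqref{eq:A} this contradicts Theorem~\ref{thm:limit}. So there is no suitable multiplier when $\eta$ is small enough.

For $\rho<0$, construct $P_\eta$ for $|\rho|$ and use $1/P_\eta$. This is also stable and has the opposite phase. A multiplier $M(z)$ suitable for it would make $M(1/z)$ suitable for $P_\eta$.

\subsection{Proof of Lemma~\ref{lem:S}}

Let $\mathcal P_r$ be the cone of non-negative polynomials of degree at most $r$, and put $V^\pm(x)=V(\pm x)$. It suffices to find $B\in\mathcal P_{2n-2}$ for which $B(x)V^+(x)+B(-x)V^-(x)$ is interior to $\mathcal P_{4n-2}$. We may then add a small multiple of $(1+x^2)^{n-1}$ to $B$.

If there is no such $B$, separation gives a linear functional $\Lambda\neq0$ that is non-negative on $\mathcal P_{4n-2}$ and non-positive on all these combinations. It is positive on the interior of $\mathcal P_{4n-2}$, so it stays non-zero when averaged with its reflection under $x\mapsto-x$. After averaging,
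\begin{equation}\label{eq:Lam}
\Lambda(p^2V^\pm)\leq0\quad\mbox{whenever }\deg p\leq n-1 .
\end{equation}
Let $\Lambda_\infty$ denote the coefficient of $x^{4n-2}$. The dual cone of $\mathcal P_{4n-2}$ is generated by $\Lambda_\infty$ and the evaluations at real points \cite{Karlin}. Take the largest $c\geq0$ for which $\Lambda'=\Lambda-c\Lambda_\infty$ is in the dual cone. Then $\Lambda'$ also satisfies \eqref{eq:Lam}. It is non-zero, since $\Lambda_\infty$ violates \eqref{eq:Lam} at $p=x^{n-1}$. By maximality it is a positive combination of evaluations at real nodes, and it vanishes on some non-zero member of $\mathcal P_{4n-2}$. So there are at most $2n-1$ nodes.

If $V^+$ is positive at some node, it is negative at $n$ nodes or more. Otherwise a $p$ whose zeros are just the nodes with $V^+<0$ would give $\Lambda'(p^2V^+)>0$. The same holds for $V^-$. At every node one of $V^\pm$ is positive, so one of them is negative at $n$ nodes. The other is positive there, and hence negative at $n$ further nodes. This requires $2n$ nodes, a contradiction.

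\subsection{Proof of Lemma~\ref{lem:l1}}

The function $jq$ is odd and imaginary, so $u$ is real and odd. Put $x=\tan(\omega/2)$ and $z=e^{j\omega}$. By the Fej\'er-Riesz theorem there are polynomials $f_\pm$ and $d$ of degree at most $m$ with
\[
|f_\pm(z)|^2=\frac{B(\pm x)}{(1+x^2)^m},\qquad|d|^2=|f_+|^2+|f_-|^2
\]
on $|z|=1$, and with $d\neq0$ in $|z|\leq1$. The row vector $\Theta=(f_+,f_-)/d$ is analytic in the closed disc and has unit length on the circle. Hence $\Psi=2\Theta^*\Theta-I$ is unitary there, with diagonal entries $q$ and $-q$.

The Hankel operator $\Gamma_\Psi$ maps $v\in H^2\oplus H^2$ to the part of $\Psi v$ with negative powers of $z$. Its norm is at most $1$. Let $d^\#(z)=z^m\overline{d(1/\bar z)}$, which has $m$ zeros in the open disc. As $d^\#\Theta^*$ is a polynomial vector on the circle, $\Gamma_\Psi v=0$ whenever $\Theta v\in d^\#H^2$. This subspace has codimension $m$ in $H^2$, so $\Gamma_\Psi$ has rank at most $m$, and nuclear norm at most $m$. Its diagonal blocks are $\pm\Gamma_q$, and deleting off-diagonal blocks does not increase the nuclear norm. Thus $\Gamma_q$ has nuclear norm at most $m/2$.

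In discrete time the diagonal and first superdiagonal of $\Gamma_q$ contain, in modulus, each $u_l$ with $l\geq1$ exactly once. The moduli along either diagonal sum to at most the nuclear norm. So $\sum_{l\geq1}|u_l|\leq m$ and $\|u\|_1\leq2m$.

In continuous time $jq(\omega)=F(j\omega)-F(-j\omega)$, with $F$ stable and strictly proper. Hankel singular values are invariant under the bilinear transformation, so those of $F$ sum to at most $m/2$. The $\mathcal L_1$-norm of the impulse response of a stable, strictly proper rational system is at most twice the sum of its Hankel singular values \cite{Glover}. Again $\|u\|_1\leq2m$.

\subsection{Proof of Theorem~\ref{thm:sector}}

If $\rho=0$ or $G$ is constant, take $M=1$. Otherwise we may take $n$ to be the order of $G$, and put $m=n-1$. As \eqref{eq:sector} is strict on a compact set, we may decrease $\rho$ so that $\gamma=2m\rho$ satisfies $\gamma<1/2$ in case (i) and $\gamma<1$ in case (ii).

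Define $V$ by \eqref{eq:V}, with $\deg D=n$. At $x=\infty$ the value of $P$ is real and positive, so $V$ has degree $2n$ and positive leading coefficient. By \eqref{eq:sector}, Lemma~\ref{lem:S} applies. With $q$ as in \eqref{eq:qB}, its conclusion reads $\re P-\rho q\im P>0$, which also holds at $x=\infty$. Thus $\re\{(1+j\rho q)P\}$ has a positive lower bound.

Let $u$ now be the impulse response of $j\rho q$. By Lemma~\ref{lem:l1} it is odd, with $\|u\|_1\leq\gamma$. In case (ii) take $M=1+j\rho q$.

In case (i) consider the map $e\mapsto|u-u*e|$ on the real even elements of $\ell_1(\mathbb Z)$ or $\mathcal L_1(\mathbb R)$. It is a contraction with constant $\gamma$. Its fixed point satisfies $e\geq0$ and $\|e\|_1\leq\gamma/(1-\gamma)<1$. The Fourier transform $E$ of $e$ is real, and $1-E\geq1-\|e\|_1>0$. Hence $M=(1-E)(1+j\rho q)$ is suitable. For this multiplier
\begin{equation}
h=e-(u-u*e)\geq0 .
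\end{equation}
Since $u-u*e$ is odd, $\|h\|_1=\|e\|_1<1$, and $h_0=0$ in discrete time. So $M$ belongs to $\mathcal M^c$ or $\mathcal M^d$.

\end{document}
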